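# A Nonparametric Contrast for Parallel Independent Component Analysis without Spurious Optima

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonparametric ICA contrasts are meant to work for all source distributions, but local optimisation of them can end at a mixture. We construct a single functional of one-dimensional laws for which this never happens, even when all components are extracted simultaneously. For any number of independent sources with finite third moments, at most one of them Gaussian, the sum of this functional over the outputs has only separating matrices as local maxima on the orthogonal group. A safeguarded approximate Newton's method therefore separates all sources from every initial matrix, and its convergence is locally quadratic. The third moment is necessary: in large dimension, every functional that is continuous in a Wasserstein distance of order $p<3$ has spurious local maxima for some sources.

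## 1 Introduction

Independent Component Analysis (ICA) recovers independent signals from linear mixtures [2], usually by local optimisation of a contrast function. Nonparametric contrasts aim to make this work whatever the source distributions are. Shen, Hüper and Smola [1] showed that, for a kernel entropy contrast, the Hessian at a source direction is a scalar. If that scalar is nonzero, a cheap Newton-like iteration converges locally quadratically. Their experiments run one such unit per source in parallel. This raises a basic question: *is there a contrast for which a parallel method finds all the sources, from any start, whatever their distributions?*

Existing landscape guarantees restrict the sources. For one unit, kurtosis has no spurious optima [3], but it misses sources of zero kurtosis. The extensions in [4,5] require a convexity or sign condition on each source. Entropy and the usual FastICA nonlinearities have spurious optima [6,7], and the recent Wasserstein contrasts [8,9] are justified through their global optima. The parallel problem is harder, since the units can obstruct one another. The range criterion avoids spurious optima for bounded sources [10]. So does the entrywise $\ell_4$ norm on the orthogonal group, see [11], which corresponds to sources with a common positive kurtosis.

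We show that the answer is yes for all sources with finite third moments. The contrast depends neither on the sources nor on their number, and no density, symmetry or cumulant condition is imposed. We also show that no continuous contrast can do this under a weaker moment condition.

Several ingredients have precedents. The function $\psi$ below is the characteristic function contrast of [5]. The role of convexity in the squared coordinates is the theme of [4]. Rank-two escape directions are used for the $\ell_4$ norm in [11]. The main difficulty here is that the convexity needed for such an escape fails for general sources. We design the contrast so that the failure is either negligible or produces an ascent direction of its own.

Section 2 fixes the model and states the main theorem, and Section 3 recalls calculus on the orthogonal group. The contrast is constructed and analysed in Section 4, and the algorithm in Section 5. Section 6 proves the necessity of third moments.

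## 2 Linear ICA Model

### 2.1 Linear Mixtures

For $2\le p<\infty$, let $\mathcal P_p$ be the set of laws on $\mathbb R$ with mean zero, variance one and finite $p$-th absolute moment. It carries the Wasserstein topology of order $p$: weak convergence together with convergence of that moment.

An *ideal model* is a vector $S=(S_1,\dots,S_m)$, $m\ge2$, of independent sources in $\mathcal P_p$, at most one of which is Gaussian. After whitening, an invertible mixture of $S$ becomes an orthogonal transform $W$ of $S$. As in [1], we choose coordinates with $W=S$. The *separating matrices* in $O(m)$ are then the signed permutations.

By Cramér's theorem, a sum of independent variables is Gaussian only if every summand is. Thus, for a unit vector $x$, the output $x^\top S$ is Gaussian only if $x=\pm e_i$ with $S_i$ Gaussian.

### 2.2 Contrast Functions

A functional $J:\mathcal P_p\to\mathbb R$ defines the parallel contrast

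$$F:O(m)\to\mathbb R,\qquad X=[x_1,\dots,x_m]\mapsto\sum_{j=1}^m J(x_j^\top W).\tag{1}$$

Call $J$ *universal* if it is continuous and, in every ideal model, the local maximisers of $F$ are exactly the separating matrices.

**Theorem 2.1.** *A universal contrast on $\mathcal P_p$ exists if and only if $p\ge3$.*

Theorem 4.1 gives existence on $\mathcal P_3$, and hence on $\mathcal P_p$ for $p>3$ by restriction. The converse is Theorem 6.1.

## 3 Newton's Method on the Orthogonal Group

We use the Frobenius inner product for matrices. Suppose that $x\mapsto J(x^\top W)$ extends to a $C^2$ function $J(x)$ near the unit sphere. Put $G=[\nabla J(x_1),\dots,\nabla J(x_m)]$ and $\Lambda=X^\top G$. For skew-symmetric $\Omega\to0$, uniformly in $X$,

$$F(Xe^{\Omega})=F(X)+\langle\Lambda,\Omega\rangle+\tfrac12\mathcal H_X(\Omega)+o(\|\Omega\|^2).\tag{2}$$

Writing $v_j$ for the columns of the tangent vector $V=X\Omega$, the Hessian is

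$$\mathcal H_X(\Omega)=\sum_j v_j^\top\nabla^2J(x_j)v_j+\langle G,X\Omega^2\rangle .$$

Newton's method moves to the stationary point of the quadratic model in (2). An approximate Newton's method substitutes a simpler form for $\mathcal H_X$.

The matrix $X$ is critical if and only if $\Lambda$, or equivalently $GX^\top$, is symmetric. We call it *second-order critical* if also $\mathcal H_X\le0$. Every local maximiser is second-order critical.

## 4 A Universal Contrast for Parallel ICA

### 4.1 Construction of the Contrast

Like the contrast of [1], ours is built from pairwise differences. For $Y\in\mathcal P_3$ and an independent copy $Y'$, let

$$D=Y-Y',\qquad \chi(t)=\mathbb E\cos tD\ge1-t^2,\qquad \psi(t)=\log\chi(t)+t^2\quad(|t|<1).$$

For $k\ge3$ and $|l|\le k$ put $c_l=(-1)^l\binom{2k}{k+l}$. Then $\sum_l c_l\cos lz=(2-2\cos z)^k$. Hence $\sum_l c_ll^{2r}$ vanishes for $r<k$ and equals $(-1)^k(2k)!$ for $r=k$. For small $h>0$ define

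$$d_k(t)=\sum_{l=-k}^k c_l\psi(lt),\qquad K_{k,h}(Y)=\frac1{3h^{2k}}\int_0^1d_k(hv)\,(v^{-4}-v^{-1})\,dv.\tag{3}$$

The statistic $K_{k,h}$ is a substitute for the $2k$-th cumulant of $D$ that needs only three moments. In this subsection, $C$ denotes a sufficiently large constant depending on $k$ alone, and $0<h\le1/C$.

For any whitened vector $W$ with finite third moment, let $\mathbf D=W-W'$ and $\beta=\max_{\|u\|=1}\mathbb E|u^\top\mathbf D|^3\ge1$. Extend $K(x)=K_{k,h}(x^\top W)$ to $\|x\|\le2$ by using $\log\mathbb E\cos(tx^\top\mathbf D)+t^2\|x\|^2$ in place of $\psi(t)$.

**Lemma 4.1.** *The function $K$ is $C^2$, and*

$$\|\nabla^rK(x)\|\le C\beta h^{3-2k}\|x\|^{3-r},\qquad r=0,1,2.$$

*It depends continuously, in the $C^2$ norm, on the law of $W$ in the Wasserstein topology of order three.*

*Proof.* Write $\chi(\xi)=\mathbb E\cos\xi^\top\mathbf D$ and $R=\log\chi-\chi+1$. Then

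$$3h^{2k}K(x)=\mathbb E\gamma(hx^\top\mathbf D)+\sum_lc_l\int_0^1R(lhvx)(v^{-4}-v^{-1})\,dv,$$

where

$$\gamma(z)=\int_0^1(2-2\cos zv)^k(v^{-4}-v^{-1})\,dv.$$

The function $\gamma$ is smooth, and for $r\le2$,

$$|\gamma^{(r)}(z)|\le C\int_0^\infty\min(1,|zv|^{2k-r})\,v^{r-4}\,dv\le C'|z|^{3-r}.$$

We also have $1-\chi\le\|\xi\|^2$, $\|\nabla\chi\|\le2\|\xi\|$ and $\|\nabla^2\chi\|\le2$ in operator norm. Hence $\|\nabla^rR(\xi)\|\le C\|\xi\|^{4-r}$ for $\|\xi\|\le1/2$. These bounds justify differentiation and give the estimate.

Along a convergent sequence of laws, couple the differences $\mathbf D$ so that they converge in $L^3$. The first summand converges in $C^2$ by uniform integrability. So does $\chi$, and dominated convergence handles the second summand. □

The next estimates are uniform over all laws, however heavy their tails.

**Lemma 4.2.** *Let $Y\in\mathcal P_3$ and $T(h)=\mathbb E\min(|hD|^3,|hD|^{2k+2})$. There is a real number $\kappa$, depending on $Y,k,h$, such that*

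$$d_k(h)\ge\tfrac12\mathbb E(2-2\cos hD)^k-Ch^{2k},\tag{4}$$

$$|d_k(h)-\kappa h^{2k}|+\int_0^1|d_k(hv)-\kappa(hv)^{2k}|\,v^{-4}\,dv\le CT(h),\tag{5}$$

$$T(h)\le Ch^{2k+2}\big(K_{k+1,h}(Y)+C\big).\tag{6}$$

*Proof.* Put $\mu_r=\mathbb E(2-2\cos hD)^r$, so that $\mu_1\le2h^2$ and $\mu_r\le4^{r-1}\mu_1$. The Chebyshev expansion of $\cos lz$ gives, for $|l|\le k$,

$$\chi(lh)=1+\sum_{r=1}^kb_r(l)\mu_r,\qquad b_r(l)=\frac{(-1)^r}{(2r)!}\prod_{i=0}^{r-1}(l^2-i^2).$$

Thus $d_k(h)$ is a convergent power series in $\mu_1,\dots,\mu_k$ whose coefficients depend only on $k$. Since $b_r$ is even of degree $2r$, the coefficient of $\mu_{r_1}\cdots\mu_{r_n}$ vanishes unless $r_1+\dots+r_n\ge k$. The linear part is $\mu_k$.

For (4) we may assume $\mu_1>0$. Set $\rho=(\mu_k/\mu_1)^{1/(k-1)}$. The inequalities of Jensen and Hölder give $\mu_1\le\rho\le4$ and $\mu_r\le\mu_1\rho^{r-1}$. Each of the finitely many surviving monomials with $2\le n<k$ is therefore at most $C\mu_1^2\rho^{k-2}$. Those with $n\ge k$ contribute $O(\mu_1^k)$ in total. Hence

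$$|d_k(h)-\mu_k|\le C\mu_1^2\rho^{k-2}.$$

The right side is at most $\mu_k/2$ if $\rho\ge2C\mu_1$, and is $O(h^{2k})$ otherwise. This proves (4).

For (5), let $A=\{|hD|>1\}$ and $\tilde D=D1_{A^c}$. Let $\tilde\chi$ and $\kappa$ be the characteristic function and the $2k$-th cumulant of $\tilde D$. For $|t|\le kh$, both $\chi(t)$ and $\tilde\chi(t)$ lie in $[1-t^2,1]$, and

$$0\le\tilde\chi(t)-\chi(t)=\mathbb E[(1-\cos tD)1_A]\le t^2T(h)/h^2.$$

Consequently

$$\log\chi(t)=\log\tilde\chi(t)-\mathbb E[(1-\cos tD)1_A]+O(t^4T(h)/h^2).$$

By the chain rule and Hölder's inequality, the derivative of order $2k+2$ of $\log\tilde\chi$ is bounded on this interval by $C\,\mathbb E\tilde D^{2k+2}\le Ch^{-2k-2}T(h)$. Taylor's theorem now gives, for $0<v\le1$,

$$|d_k(hv)-\kappa(hv)^{2k}|\le\mathbb E[(2-2\cos hvD)^k1_A]+Cv^4T(h).$$

Since $\mathbb P(A)\le\mathbb E[|hD|^31_A]\le T(h)$ and $\int_0^\infty(2-2\cos zv)^kv^{-4}dv\le C|z|^3$, inequality (5) follows.

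Finally, restricting the integral to $v\le\min(1/2,1/|z|)$ shows that

$$\int_0^1(2-2\cos zv)^{k+1}(v^{-4}-v^{-1})\,dv\ge C^{-1}\min(|z|^3,|z|^{2k+2}).$$

Inserting (4), for order $k+1$, into (3) gives (6). □

In an ideal model, independence gives

$$K_{k,h}(x^\top S)=\sum_if_i(x_i),\qquad f_i(z)=z^{2k}K_{k,h|z|}(S_i),\quad f_i(0)=0.$$

At a unit vector $x$ with coordinates $x_i$, define

$$s_i=x_i^2,\qquad g_i=f_i'(x_i)/x_i,\qquad r_i=f_i''(x_i)-2g_i,\qquad \bar g=\sum_is_ig_i.$$

When $x_i=0$ we set $g_i=r_i=0$, in agreement with Lemma 4.1. The escape argument below would be easy if all $g_i$ and $r_i$ were nonnegative. The next lemma limits how badly this can fail.

**Lemma 4.3.** *Write $K=K_{k,h}(x^\top S)$, $K^+=K_{k+1,h}(x^\top S)$ and $\eta=Ch^2(K^++C)$. Then*

$$g_i\ge-Cs_i^2,\qquad r_i\ge-Cs_i^2,\qquad\bar g\ge3K-C,\tag{7}$$

$$|\bar g-2kK|\le\eta,\qquad s_i\,|r_i-(2k-3)g_i|\le\eta.\tag{8}$$

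*Proof.* Let $d_k$ refer to $S_i$. For $z>0$,

$$3h^{2k}f_i(z)=z^3\int_0^zd_k(hv)v^{-4}dv-\int_0^zd_k(hv)v^{-1}dv.$$

Differentiation and evenness give

$$s_ig_i=h^{-2k}\int_0^1d_k(hx_iv)v^{-4}dv,\qquad s_ir_i=h^{-2k}d_k(hx_i).$$

By (4), both quantities are at least $-Cs_i^k$, and so is $s_ig_i-3f_i(x_i)$. Since $k\ge3$, this proves (7).

The expressions $s_ig_i-2kf_i(x_i)$ and $s_ir_i-(2k-3)s_ig_i$ vanish if $d_k(t)$ is replaced by $\kappa t^{2k}$. By (5) and (6) at scale $h|x_i|$, both are bounded in modulus by

$$Ch^2s_i^{k+1}\big(K_{k+1,h|x_i|}(S_i)+C\big).$$

These bounds are nonnegative, and their sum over $i$ is at most $\eta$. □

Only positive values of the statistics are needed to detect non-Gaussianity.

**Lemma 4.4.** *If $Y\in\mathcal P_3$ is not Gaussian, then $\liminf_{h\to0}K_{k,h}(Y)>0$ for some $k\ge3$.*

*Proof.* If $\mathbb ED^{2k}=\infty$ for some $k\ge3$, then $K_{k,h}(Y)\to\infty$ by (4) and Fatou's lemma. Otherwise $D$ has all cumulants $\kappa_r$, the odd ones vanish, and

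$$K_{k,h}(Y)\to\frac{\kappa_{2k}}{2k(2k-3)}.$$

Suppose that $\kappa_{2k}\le0$ for all $k\ge3$. The moments of $D$ are nonnegative and satisfy $\mathbb ED^n=\sum_r\binom{n-1}{r-1}\kappa_r\,\mathbb ED^{n-r}$. By induction they are bounded by the derivatives at zero of $\exp(z^2+|\kappa_4|z^4/24)$. Thus $M(z)=\mathbb Ee^{zD}$ is entire, and $M\ge1$ on $\mathbb R$.

The function $z^2+\kappa_4z^4/24-\log M(z)$ is analytic along $\mathbb R$. Its Taylor coefficients are nonnegative and vanish below degree six. By Pringsheim's theorem, a series with nonnegative coefficients and finite radius of convergence has a positive real singularity. So this series converges everywhere. It is $O(z^4)$ as $z\to+\infty$, and therefore vanishes.

Now $M(z)=\exp(z^2+\kappa_4z^4/24)$. The bounds $M(t)\ge1$ and $|M(\mathrm it)|\le1$ force $\kappa_4=0$. Hence $D$ is Gaussian, and so is $Y$, a contradiction. □

We can now define the contrast. Fix $C_k\ge1$ valid in Lemmas 4.1–4.3. Fix a sequence $(k_n)_{n\ge1}$ of integers $\ge3$ in which each such integer occurs infinitely often. Put

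$$\delta_n=\min\big(2^{-n-6},\,1/C_{k_n},\,1/C_{k_n+1}\big),\qquad h_n=\delta_n^4,\qquad\Phi(z)=\sum_{r\ge3}\frac{\max(z,0)^r}{r!}.$$

The function $\Phi$ is $C^2$ and satisfies $\Phi''\ge\Phi'\ge0$. Define

$$J(Y)=\sum_{n\ge1}e^{-\delta_n^{-9k_n}}\left[\Phi\!\left(\frac{K_{k_n,h_n}(Y)-\delta_n}{\delta_n^5}\right)+\Phi\!\left(\frac{K_{k_n+1,h_n}(Y)-\delta_n^{-2}}{\delta_n^5}\right)\right].\tag{9}$$

The first term of each pair detects a small positive cumulant. The second takes over when the tails are too heavy for (8) to be useful.

By Lemma 4.1, the two statistics divided by $\delta_n^5$, and their first two derivatives in $x$, are bounded by $8\beta\delta_n^{-8k_n-2}$. As $9k_n\ge8k_n+3$, the series converges in $C^2$, uniformly for bounded $\beta$. Thus $J$ is continuous on $\mathcal P_3$, and $F$ depends continuously in $C^2$ on the law of $W$. By Lemma 4.4, $J(Y)>0$ for non-Gaussian $Y$. For Gaussian $Y$ we have $\psi=0$ and $J(Y)=0$.

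### 4.2 Critical Point Analysis

Write (9) as $\sum_\alpha\Phi_\alpha(K_\alpha)$, with two terms $\alpha$ for each $n$. At a unit vector $x$, put

$$w_\alpha=\Phi_\alpha'(K_\alpha)\ge0,\qquad\text{so that}\qquad\Phi_\alpha''(K_\alpha)\ge\delta_n^{-5}w_\alpha .$$

A superscript $\alpha$ marks the quantities of Lemma 4.3 that belong to $K_\alpha$. The radial derivative of $J$ is

$$\tau(x)=x^\top\nabla J(x)=\sum_\alpha w_\alpha\bar g^\alpha .$$

**Lemma 4.5.** *Fix $n$ and write $\delta=\delta_n$. Let $K,w,g_i,r_i,\bar g$ refer to the first term of the $n$-th pair, and $K^+,w^+,\bar g^+$ to the second. Put $\tau_n=w\bar g+w^+\bar g^+$.*

*(i) If $K^+\ge2\delta^{-2}$, then $\tau_n\ge\delta^{-2}(w+w^+)$.*

*(ii) If $K^+<2\delta^{-2}$, then $\tau_n\ge2\delta w+\delta^{-2}w^+$. Moreover, $\bar g\ge2\delta$ if $w>0$, and $r_i\ge0$ whenever $s_i\ge\delta^3$ and $g_i>\delta$.*

*In particular, $0\le\tau_n\le\tau(x)$, and $\tau(x)>0$ if $x^\top S$ is not Gaussian.*

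*Proof.* The constants in (7) and (8) are at most $1/\delta$. Put $B=\delta^{-2}$. If $w^+>0$, then $K^+>B$ and $\bar g^+\ge3B-1/\delta\ge B$. If $w>0$, then $K>\delta$ and $\bar g\ge-1/\delta$.

In case (i), if $K\ge B$ then also $\bar g\ge B$, and the claim follows. If $K<B$, then $K-\delta<K^+-B$ and hence $w\le w^+$. In that case $\tau_n\ge(3B-2/\delta)w^+\ge B(w+w^+)$.

In case (ii), $\eta\le3\delta^5\le\delta^4$. By (8), $\bar g\ge6\delta-\delta^4\ge2\delta$ when $w>0$. For the indices in question, (8) gives $r_i\ge3\delta-\delta^4/s_i\ge0$.

For the last assertion, $J(x)>0$ implies that some $w_\alpha$ is positive. □

For $X=(x_{ij})\in O(m)$ put $s_{ij}=x_{ij}^2$. Define $g_{ij}=\sum_\alpha w_\alpha g_i^\alpha$ and $r_{ij}=\sum_\alpha w_\alpha r_i^\alpha$, evaluated at the column $x_j$. Then $G_{ij}=g_{ij}x_{ij}$, and

$$v^\top\nabla^2J(x_j)v=\sum_i(2g_{ij}+r_{ij})v_i^2+\sum_\alpha\Phi_\alpha''\,(v^\top\nabla K_\alpha)^2.\tag{10}$$

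Given a position $(i,j)$, the index $o$ will run over all other positions in row $i$ or column $j$. Note that $\sum_os_o=2(1-s_{ij})$.

**Lemma 4.6.** *Let $X$ be second-order critical. Fix $(i,j)$ and put $V=e_ie_j^\top-x_je_i^\top X$. Then $\|V\|^2=2(1-s_{ij})$ and*

$$0\ge\sum_{b,l}(2g_{bl}+r_{bl})V_{bl}^2-\sum_os_og_o+s_{ij}\sum_\alpha\Phi_\alpha''\,(g_i^\alpha-\bar g^\alpha)^2,\tag{11}$$

*where the last sum is evaluated at $x_j$.*

*Proof.* Take $\Omega=e_ix_j^\top-x_je_i^\top$, so that $V=\Omega X$ and $\|V\|^2=\|\Omega\|^2=2(1-s_{ij})$. The second derivative of $F(e^{t\Omega}X)$ at zero is nonpositive. It equals

$$\sum_lv_l^\top\nabla^2J(x_l)v_l+\langle G,\Omega^2X\rangle.$$

The matrix $\Gamma=GX^\top$ is symmetric and satisfies $\Gamma x_j=Ge_j$. Therefore

$$\langle G,\Omega^2X\rangle=2x_{ij}e_i^\top\Gamma x_j-e_i^\top\Gamma e_i-x_j^\top\Gamma x_j=-\sum_os_og_o.$$

In column $j$ we have $v_j=e_i-x_{ij}x_j$, so $v_j^\top\nabla K_\alpha=x_{ij}(g_i^\alpha-\bar g^\alpha)$. Now apply (10), discarding its nonnegative last sum in the other columns. □

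**Theorem 4.1.** *Let $J$ be given by (9). In every ideal model with finite third moments, the second-order critical points of $F$ are exactly the separating matrices. At each of them the Hessian is the negative definite form*

$$\mathcal H_X(\Omega)=-\sum_{j<l}\big(\tau(x_j)+\tau(x_l)\big)\,\Omega_{jl}^2.\tag{12}$$

*Proof.* The function $F$ is invariant under permutations and sign changes of the columns, so among separating matrices it suffices to consider $X=I$. There $G$ is diagonal with entries $\tau(e_j)$, and (10) vanishes for $v\perp e_j$. Hence $I$ is critical and (12) holds. At most one $\tau(e_j)$ is zero, so the form is negative definite.

Suppose that $X$ is second-order critical but not separating. Delete the rows and columns that contain an entry $\pm1$. The remaining block is second-order critical for the remaining sources, so we may assume that all $s_{ij}<1$. Then no output is Gaussian, and $\tau(x_j)=\sum_is_{ij}g_{ij}>0$. It follows that

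$$\Pi=\max_{i,j}\frac{g_{ij}}{1-s_{ij}/2}>0.$$

All $g_{ij}$ are at most $\Pi$. By Lemma 4.5, so is every $\tau_n$ in every column. Let $\Delta\ge0$ be the least number such that

$$g_{ij}\ge-\Delta s_{ij},\qquad r_{ij}\ge-\Delta s_{ij}\qquad\text{for all }i,j.$$

It is finite, because $g_{ij}=r_{ij}=0$ when $s_{ij}=0$.

*Step 1: $\Delta\le\Pi/31$.* Fix $(i,j)$ and a term $\alpha$ of the $n$-th pair, evaluated at $x_j$. Write $s=s_{ij}$ and $\delta=\delta_n$. The first two contributions to (11) are at least $-6\Delta$ and $-2\Pi$. Hence

$$s\,w_\alpha(g_i^\alpha-\bar g^\alpha)^2\le6\delta^5(\Pi+\Delta).\tag{13}$$

Put $\varepsilon_\alpha=w_\alpha\max(0,-g_i^\alpha,-r_i^\alpha)$. By (7), $\varepsilon_\alpha\le w_\alpha s^2/\delta$. We claim that

$$\varepsilon_\alpha\le\delta(\Pi+\Delta)s.\tag{14}$$

If $\alpha$ is the second term of the pair, or if case (i) of Lemma 4.5 holds, then $w_\alpha\le\delta^2\Pi$ and (14) follows. It remains to treat the first term in case (ii), with $w_\alpha>0$. Here $w_\alpha\le\Pi/(2\delta)$ and $\bar g^\alpha\ge2\delta$.

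- If $s<\delta^3$, then $\varepsilon_\alpha\le\delta\Pi s/2$.
- If $s\ge\delta^3$ and $g_i^\alpha>\delta$, then $r_i^\alpha\ge0$ and $\varepsilon_\alpha=0$.
- If $g_i^\alpha\le\delta$, then (13) gives $sw_\alpha\le6\delta^3(\Pi+\Delta)$, so $\varepsilon_\alpha\le6\delta^2(\Pi+\Delta)s$.

This proves (14). Summing over $\alpha$ gives $\Delta\le2(\Pi+\Delta)\sum_n\delta_n\le(\Pi+\Delta)/32$, as required.

*Step 2: an ascent direction.* Choose $(i,j)$ attaining $\Pi$. Then $s=s_{ij}\in(0,1)$ and $2g_{ij}=\Pi(2-s)$. Put $\sigma=\sum_os_o^2\le2(1-s)^2$. The entries of $V$ satisfy

$$V_{ij}^2=(1-s)^2,\qquad V_o^2=s\,s_o,\qquad V_{bl}^2=s_{bj}s_{il}\quad(b\ne i,\ l\ne j).$$

Since $(s_{bl})$ is doubly stochastic,

$$\sum_{b\ne i,\,l\ne j}s_{bl}s_{bj}s_{il}\le\tfrac12\sum_{b\ne i,\,l\ne j}s_{bl}(s_{bj}^2+s_{il}^2)\le\sigma/2.$$

Dropping the last sum in (11), we obtain

$$0\ge Q:=\Pi(2-s)(1-s)^2+(2s-1)\sum_os_og_o-\Delta\big(s(1-s)^2+\tfrac52\sigma\big).$$

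If $s\ge1/2$, the bound $\sum_os_og_o\ge-\Delta\sigma$ gives $Q\ge(1-s)^2(\Pi-8\Delta)>0$.

If $s<1/2$, the definition of $\Pi$ gives $\sum_os_og_o\le\Pi\big(2(1-s)-\sigma/2\big)$. Hence

$$Q\ge\Pi\big[s(1-s^2)+\tfrac12(1-2s)\sigma\big]-\Delta\big(s+\tfrac52\sigma\big).$$

The square bracket is at least $3s/4+(1-2s)\sigma/8\ge s/4+\sigma/8$, because $\sigma\le2$. By Step 1, again $Q>0$. Both cases contradict $Q\le0$. □

The argument is unchanged if the $j$-th summand of (1) is multiplied by a weight $a_j\ge0$, with $w_\alpha$ and $\Phi_\alpha''$ in that column scaled accordingly. At a local maximiser, every column with $a_j>0$ is then a source direction. So the same contrast serves any number of units between $1$ and $m$.

## 5 An Approximate Newton's Method for Parallel ICA

### 5.1 Derivation of the Algorithm

Following the idea of [1,12], we use the Hessian formula (12) at arbitrary points. We have $\Lambda_{jj}=\tau(x_j)$, and at most one column of an orthogonal matrix has a Gaussian output. Thus $\Lambda_{jj}+\Lambda_{ll}>0$ on all of $O(m)$ for $j\ne l$. The nondegeneracy assumed in [1] is automatic for our contrast.

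The approximate Newton direction is the skew-symmetric matrix $\mathcal N$ given by

$$\mathcal N_{jl}=\frac{\Lambda_{jl}-\Lambda_{lj}}{\Lambda_{jj}+\Lambda_{ll}}\quad(j\ne l),\qquad a=\langle\Lambda,\mathcal N\rangle=\sum_{j<l}\frac{(\Lambda_{jl}-\Lambda_{lj})^2}{\Lambda_{jj}+\Lambda_{ll}}.\tag{15}$$

To leave saddle points, we add a standard curvilinear search, see [13].

> **Safeguarded approximate Newton's method**
>
> Step 1: Choose any $X\in O(m)$.
>
> Step 2: Compute $\mathcal N$ and $a$ from (15).
>
> Step 3: Let $\Xi$ maximise $\mathcal H_X$ over skew-symmetric matrices of norm one, with its sign chosen so that $\langle\Lambda,\Xi\rangle\ge0$. Put $\nu=\max(0,\mathcal H_X(\Xi))$.
>
> Step 4: With $X(t)=X\exp(t^2\mathcal N+t\sqrt\nu\,\Xi)$, take the largest $t\in\{1,\frac12,\frac14,\dots\}$ such that $F(X(t))\ge F(X)+t^2(a+\nu^2)/4$.
>
> Step 5: Replace $X$ by $X(t)$ and return to Step 2.

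### 5.2 Convergence Analysis

**Theorem 5.1.** *Consider an ideal model with finite third moments.*

*(i) From every initial matrix, the iterates converge to a separating matrix. Eventually $\nu=0$ and $t=1$, and the convergence is quadratic.*

*(ii) Let $F_N$ be computed from $N$ independent observations, centred and whitened with the symmetric inverse square root of their empirical covariance. Almost surely, for all large $N$, the function $F_N$ has exactly one local maximiser up to order and signs of the columns. The algorithm applied to $F_N$ converges to such a maximiser from every initial matrix. These maximisers tend to the separating matrices as $N\to\infty$.*

*Proof.* By (2) and compactness, uniformly in $X$,

$$F(X(t))\ge F(X)+t^2(a+\nu^2/2)+o(t^2).$$

So the search terminates, and the accepted $t$ is bounded away from zero whenever $a+\nu^2$ is. Since $F$ is bounded, $a+\nu^2\to0$ along the iterates. Hence the step lengths tend to zero, and all accumulation points are second-order critical. By Theorem 4.1 there are finitely many such points, so the sequence converges to one of them, say $I$.

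Near $I$ the Hessian is negative definite, so $\nu=0$. Write $X=e^\Omega$. Lemma 4.1, applied to a single source, gives $G_{bl}=O(x_{bl}^2)=O(\|\Omega\|^2)$ for $b\ne l$. Also $G_{ll}=\tau(e_l)+O(\|\Omega\|)$. Therefore

$$\Lambda_{jl}=-\tau(e_l)\Omega_{jl}+O(\|\Omega\|^2)\quad(j\ne l),\qquad\mathcal N=-\Omega+O(\|\Omega\|^2).$$

It follows that $X(1)=I+O(\|\Omega\|^2)$. By (12), $F(X(1))-F(X)=(\frac12+o(1))\,a$, so $t=1$ is accepted. This proves (i).

By the strong law of large numbers, the whitened empirical laws converge almost surely in the Wasserstein topology of order three. Thus $F_N\to F$ in $C^2$. Choose small coordinate balls about the separating matrices on which $F$ is strongly concave. For large $N$, each ball contains exactly one critical point of $F_N$, a nondegenerate maximiser tending to the centre. By compactness and Theorem 4.1, there is no second-order critical point outside the balls. Column permutations and sign changes permute these maximisers transitively. The denominators in (15) remain positive, so the first paragraph of the proof applies to $F_N$. □

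These guarantees are qualitative. The constants in (9) are chosen for the proof and not for numerical use. We give no bound on the sample size or on the length of the global phase, and the quadratic rate is asserted only for the population contrast.

## 6 Necessity of Third Moments

We now allow an arbitrary continuous functional $J$, with no smoothness or algebraic form. The spurious maxima will lie at sparse orthogonal matrices whose nonzero entries have equal modulus. Matrices from designs are studied as critical points of entrywise norms in [14]. The support used below is a semibiplane, obtained from a finite plane by an involution as in [15].

**Lemma 6.1.** *For every power of two $q\ge4$, there is $X_0\in O(q^2/2)$ with exactly $q$ nonzero entries in each row and column, all equal to $\pm q^{-1/2}$, with the following property. If $V$ is tangent at $X_0$ and $V^*$ is its restriction to the support of $X_0$, then*

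$$\|V^*\|^2\le\tfrac12(1+3q^{-1/4})\|V\|^2.\tag{16}$$

*Proof.* Write $\mathbb F_q=H\oplus\{0,1\}$ as additive groups. Index rows by $(x,y)\in\mathbb F_q\times H$ and columns by $(a,b)\in\mathbb F_q\times H$. Let $A$ have entry $1$ if $y+b+ax=0$, entry $-1$ if $y+b+ax=1$, and entry $0$ otherwise.

Each row and column has $q$ nonzero entries. Distinct rows with the same $x$ have disjoint supports. Rows with $x\ne x'$ meet in the two columns for which $a(x+x')+y+y'\in\{0,1\}$, and their products there have opposite signs. Hence $X_0=A/\sqrt q$ is orthogonal.

The map $\mathcal RU=X_0U^\top X_0$ is an orthogonal involution, and its $(-1)$-eigenspace is the tangent space at $X_0$. Let $U_{ij}=A_{ij}u_{ij}$, where $u$ is a function on the support. Expanding the inner product gives

$$q\langle U,\mathcal RU\rangle=\sum_j\Big(\sum_iu_{ij}\Big)^2+\sum_i\Big(\sum_ju_{ij}\Big)^2-\|u\|^2-\langle u,\mathcal Tu\rangle.\tag{17}$$

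Here $\mathcal T$ is the adjacency operator joining opposite corners of rectangles in the support. It has a minus sign because the four entries of such a rectangle have product $-1$.

Label the support by $(x,a,y)$, with $y$ taken modulo $\{0,1\}$. Opposite corners are characterised by $(a+a')(x+x')=1$ and $y'\equiv y+a(x+x')$. Thus

$$(\mathcal Tu)(x,a,y)=\sum_{a'\ne a}u\Big(x+\frac1{a+a'},\ a',\ y+\frac a{a+a'}\Big).$$

Let $\mathrm e(z)=(-1)^{\operatorname{Tr}z}$. The functions $\mathrm e(\xi x+cy)v(a)$, for $\xi,c\in\mathbb F_q$ with $\operatorname{Tr}c=0$, give an orthogonal decomposition into invariant subspaces. On each, $\mathcal T$ acts on $v$ by the matrix

$$B_{aa'}=\mathrm e\Big(\frac{\xi+ca}{a+a'}\Big)\quad(a\ne a'),\qquad B_{aa}=0.$$

For $\xi=c=0$, its eigenvalues are $q-1$ on constants and $-1$ otherwise.

In all other cases, fix $a\ne a'$. The numbers $\lambda=(\xi+ca)/(a+a')$ and $\lambda'=(\xi+ca')/(a+a')$ are not both zero. Substituting $\zeta=(z+a')/(z+a)$ gives

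$$\sum_zB_{az}B_{a'z}=\mathrm e(\lambda+\lambda')\sum_{\zeta\ne0,1}\mathrm e(\lambda\zeta+\lambda'/\zeta).$$

Weil's bound for Kloosterman sums states that the sum over all $\zeta\ne0$ has modulus at most $2\sqrt q$ [16, Theorem 5.45]. Bounding the row sums of $BB^\top$ yields $\|B\|_{\rm op}^2\le(q-1)(2\sqrt q+2)\le4q^{3/2}$.

Let $\bar u$ be the projection of $u$ onto constants. We have shown that $\langle u,\mathcal Tu\rangle\le q\|\bar u\|^2+2q^{3/4}\|u\|^2$. By Cauchy–Schwarz, the first sum in (17) is at least $q\|\bar u\|^2$. Hence $\langle U,\mathcal RU\rangle\ge-3q^{-1/4}\|U\|^2$. Taking $U=V^*$,

$$\|U\|^2=\big\langle\tfrac12(U-\mathcal RU),V\big\rangle\le\big(\tfrac12(1+3q^{-1/4})\big)^{1/2}\|U\|\,\|V\|,$$

which is (16). □

**Theorem 6.1.** *For each $2\le p<3$ there is $m_0$ with the following property. For every continuous $J:\mathcal P_p\to\mathbb R$ and every $m\ge m_0$, there is an ideal model of $m$ Gaussian scale mixtures for which $F$ has a non-separating local maximiser.*

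*Proof.* Fix $\theta\in(p,3)$. Choose $q$ with $(\theta-1)(1+3q^{-1/4})<2$, and put $m_0=q^2/2$.

For a probability measure $\pi$ on $[0,\infty)$, let $\Sigma$ be the positive infinitely divisible variable with

$$\mathbb Ee^{-\lambda\Sigma}=\exp\Big(-\frac\lambda2-\frac12\int\frac{1-e^{-\lambda y}}y\,\pi(dy)\Big).$$

The integrand is read as $\lambda$ at $y=0$. Put $Y_\pi=\sqrt\Sigma\,Z$, where $Z$ is an independent standard Gaussian. Then $Y_\pi$ is symmetric with variance one, and it is Gaussian only for the point mass $\pi=\boldsymbol\delta_0$. Define

$$L(\pi)=\int y^{\theta/2-1}\,\pi(dy).$$

Differentiating the Laplace transform shows that the size-biased law of $\Sigma$ is that of $\Sigma+\zeta$, where $\zeta$ is independent with law $(\boldsymbol\delta_0+\pi)/2$. Hence

$$\mathbb E\Sigma^{\theta/2}=\mathbb E(\Sigma+\zeta)^{\theta/2-1}\le1+L(\pi).$$

In particular, $Y_\pi\in\mathcal P_p$ whenever $L(\pi)<\infty$. The function $L$ is weakly lower semicontinuous, and $\mathcal K=\{\pi:L(\pi)\le1\}$ is weakly compact. By the moment bound, $\pi\mapsto Y_\pi$ is continuous from $\mathcal K$ to $\mathcal P_p$. We write $J(\pi)$ for $J(Y_\pi)$.

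Let $\pi^{[c]}$ denote the image of $\pi$ under $y\mapsto cy$. For independent sources $Y_{\pi_i}$ and a unit vector $x$, the output $x^\top S$ has the law of $Y_\pi$ with

$$\pi=\sum_ix_i^2\,\pi_i^{[x_i^2]},\qquad L(\pi)=\sum_i|x_i|^\theta L(\pi_i).\tag{18}$$

*Case 1: $J(\pi)\le J(\boldsymbol\delta_0)$ whenever $L(\pi)<1$.* The numbers $J(\boldsymbol\delta_{2^{-n}})$, $n\ge1$, tend to $J(\boldsymbol\delta_0)$ and do not exceed it. So $J(\boldsymbol\delta_{2^{-n-1}})\ge J(\boldsymbol\delta_{2^{-n}})$ for some $n$. Give all sources the parameter $\boldsymbol\delta_{2^{-n}}$. By (18), a plane rotation through $\pi/4$ has contrast at least that of the separating matrices. Hence some global maximiser is non-separating.

*Case 2: $J(\pi_0)>J(\boldsymbol\delta_0)$ for some $\pi_0$ with $L(\pi_0)<1$.* Put $\varphi(z)=cz/(1-z)$ and $\varphi(1)=\infty$. Take $c>0$ so small that $J(\pi_0)-\varphi(L(\pi_0))>J(\boldsymbol\delta_0)$. The upper semicontinuous function $J-\varphi\circ L$ attains its maximum on $\mathcal K$ at some $\pi_*$, and $L_*=L(\pi_*)$ lies in $(0,1)$. Thus

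$$J(\pi)-J(\pi_*)\le\varphi(L(\pi))-\varphi(L_*)\qquad(\pi\in\mathcal K).\tag{19}$$

Give the first $m_0$ sources the parameter $\pi_*^{[q]}$ and the others the parameter $\pi_*$. None of these sources is Gaussian. By (18), every output at $X_*=X_0\oplus I$ has parameter $\pi_*$.

Let $X=X_*e^\Omega$ and $V=X_*\Omega$. The upper left block of $V$ is tangent at $X_0$, and the lower right block has zero diagonal. So (16) also holds at $X_*$.

The value of $L$ for the $j$-th output is the $C^2$ function $L_j=\sum_i|x_{ij}|^\theta L(\pi_i)$ of the $j$-th column. At $X_*$ its gradient is $\theta L_*$ times that column. Its Hessian there is diagonal, equal to $\theta(\theta-1)L_*$ on the support of the column and to zero elsewhere. Since columns have unit length,

$$L_j-L_*=\tfrac12\theta L_*\big((\theta-1)\|v_j^*\|^2-\|v_j\|^2\big)+o(\|V\|^2).$$

Summing (19) over the outputs gives

$$F(X)-F(X_*)\le\tfrac12\theta L_*\varphi'(L_*)\big((\theta-1)\|V^*\|^2-\|V\|^2\big)+o(\|V\|^2).$$

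By (16) and the choice of $q$, this is negative for small $V\ne0$. Hence $X_*$ is a strict, non-separating local maximiser. □

This completes the proof of Theorem 2.1.

Theorem 6.1 applies in particular to the population version of the kernel contrast of [1], at every bandwidth and with either sign. That functional is continuous on $\mathcal P_2$, because the logarithms of the smoothed densities converge locally uniformly and are bounded in modulus by a fixed multiple of $1+y^2$. No choice of bandwidth can therefore make its parallel form free of spurious optima for all sources.
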